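# Approximating Lipschitz constraint maps of quasi-variational inequalities by maps with Lipschitz projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many convergence results for quasi-variational inequalities assume that the projection onto the constraint set is Lipschitz continuous in the state. Hausdorff Lipschitz continuity of the constraint map does not imply this. We show that, in every Hilbert space, the assumption can be restored by an arbitrarily small enlargement of the sets. If the map has Hausdorff constant $k$ and values of diameter at most $D$, an enlargement by at most $\varepsilon$ gives the projection constant $k(1+54D/\varepsilon)$. The diameter may be replaced by that of the caps of depth $\varepsilon$, and the order $kD/\varepsilon$ is optimal. Any procedure that modifies each set separately loses a factor $\sqrt n$ in $\mathbb R^n$. We also treat unbounded sets, and show that an enlargement of the optimal order $k^2$ yields a unique projected solution.

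## 1 Introduction

We consider the quasi-variational inequality

$$
\text{find } x_0=P_C(z_0)\text{ with } z_0\in\Phi(x_0)\text{ and }\langle T(z_0),y-z_0\rangle\ge0\quad\forall y\in\Phi(x_0). \tag{1}
$$

Here $\mathcal H$ is a real Hilbert space of dimension at least two, $C\subseteq\mathcal H$ is closed and convex, $T:\mathcal H\to\mathcal H$, and $\Phi:C\rightrightarrows\mathcal H$ has closed convex values. The point $x_0$ is called a projected solution.

Ramazannejad [12] solves (1) by Douglas–Rachford splitting under the assumption

$$
\|P_{\Phi(x)}(w)-P_{\Phi(x')}(w)\|\le l\|x-x'\|\qquad\forall x,x'\in C,\ w\in\mathcal H. \tag{2}
$$

The existence theorems of Noor and Oettli [11] and of Nesterov and Scrimali [10] use the same assumption. It holds for Lipschitz translates of a fixed set, but can fail for obstacle problems [14]. Proposition 1 and Example 1 of [12] show that (2) implies Hausdorff Lipschitz continuity with constant $l$, and that the converse is false.

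We ask whether the converse is approximately true. *Is every Lipschitz constraint map uniformly close to one satisfying (2), and how large must $l$ be?*

Two special cases can be handled with classical tools:

(i) For singleton values, (2) is ordinary Lipschitz continuity. Kirszbraun's theorem shows that uniformly continuous maps between Hilbert spaces are uniform limits of Lipschitz maps [5, Chapter 2]. Approximate Lipschitz selections of set-valued maps are also known [4], but they retain only one point of each set.

(ii) In $\mathbb R^n$, one can smooth each support function by Schneider's regularization [13, Section 3.4]. We shall see that this costs a factor $\sqrt n$, as does every procedure that treats the sets one at a time.

Our construction combines the values of $\Phi$ at different states, and its constants do not depend on the dimension. It adapts the regularization of Lasry and Lions [9] to families of convex sets. It is also related to the convex envelope formula for Kirszbraun extensions in [2].

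Section 2 fixes the notation. Section 3 proves the approximation theorems and the matching lower bounds, and applies them to (1). Section 4 concludes, and the Appendix contains a computation on caps.

## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball and $d_H$ for the Hausdorff distance. Let $K,K'$ be nonempty, closed and convex.

- The normal cone of $K$ is $N_K$, and its support function is $h_K(u)=\sup_{y\in K}\langle u,y\rangle$. Both $P_K$ and $I-P_K$ are nonexpansive.

- A *support point* in the unit direction $u$ is a maximizer of $\langle u,\cdot\rangle$ on $K$. If $K$ is bounded, $s_K(u)$ denotes the one of least norm.

- For bounded $K$, the *cap* of depth $t$ in the unit direction $u$ is $\{y\in K:\langle u,y\rangle\ge h_K(u)-t\}$. Let $D_K(t)$ be the supremum of the diameters of these caps. Thus $D_K(t)\le\operatorname{diam}K$. A homothety centered at $s_K(u)$ shows that
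$$
D_K(\lambda t)\le\lambda D_K(t)\qquad(\lambda\ge1). \tag{3}
$$

- Adding the variational characterizations of two projections gives the classical Hölder estimate (compare [1])
$$
\|P_K(w)-P_{K'}(w)\|^2\le\big(d(w,K)+d(w,K')\big)\,d_H(K,K'). \tag{4}
$$

- Kirszbraun's theorem states that a Lipschitz map from a subset of $\mathcal H$ into $\mathcal H$ extends to $\mathcal H$ with the same constant [5, Chapter 1].

## 3 Main results

Throughout, we assume:

**(A1)** $C$ is nonempty, closed and convex.

**(A2)** All constraint maps have nonempty, closed and convex values.

Unless stated otherwise, we also assume:

**(H)** There is $k>0$ with $d_H(\Phi(x),\Phi(x'))\le k\|x-x'\|$ for all $x,x'\in C$.

Subsection 3.3 needs one more assumption:

**(A3)** $T$ is $\mu$-strongly monotone and $L$-Lipschitz continuous. We put $\gamma=L/\mu$.

Inequality (2) is assumption (A4) of [12]. We first relate it to support points. In finite dimensions, comparing support points leads to the Demyanov metric [6].

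**Proposition 1.** *Let $K,K'$ be nonempty, bounded, closed and convex.*

(i) *For every unit vector $u$, $P_K(\lambda u)\to s_K(u)$ as $\lambda\to\infty$.*

(ii) *If any support points of $K$ and $K'$ in a common direction are at distance at most $\delta$, then $\|P_K(w)-P_{K'}(w)\|\le\delta$ for all $w$.*

*Proof.* (i) The point $y_\lambda=P_K(\lambda u)$ minimizes $\|y\|^2-2\lambda\langle u,y\rangle$ on $K$. Hence
$$
\|y_\lambda\|^2+2\lambda\big(h_K(u)-\langle u,y_\lambda\rangle\big)\le\|s_K(u)\|^2.
$$
Every weak cluster point therefore equals $s_K(u)$, and the norm bound makes the convergence strong.

(ii) The case $w\in K\cap K'$ is trivial, so by symmetry assume $w\notin K$. Put $z=P_K(w)$ and $n=w-z$. Let $z'$ be a support point of $K'$ in the direction $n/\|n\|$. Then $P_{K'}(z'+n)=z'$, so
$$
\|z-P_{K'}(w)\|=\|(I-P_{K'})(z+n)-(I-P_{K'})(z'+n)\|\le\|z-z'\|\le\delta.\qquad\square
$$

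**Example 1.** In [12, Example 1], $\Phi(\tau,0)$ is the segment from $(0,\tau)$ to $(1,0)$, for $0\le\tau\le1$. Its support point in the direction of $(1,2)$ jumps between the endpoints at $\tau=1/2$. By Proposition 1(i), this Lipschitz map fails (2) for every $l$.

The next proposition improves the linear growth in (3) to square root growth. It is a variant of the quadratic behavior of moduli of convexity [8, 3], and is proved in the Appendix.

**Proposition 2.** *Let $K$ be nonempty, bounded, closed and convex, and let $D,\varepsilon>0$ satisfy $D_K(\varepsilon)\le D$. For all $y\in K$ and all unit vectors $u$,*
$$
\|y-s_K(u)\|^2\le14D^2\Big(1+\frac{h_K(u)-\langle u,y\rangle}{\varepsilon}\Big).
$$

### 3.1 Details of the construction

Replacing $\Phi$ by $\Phi\circ P_C$, we may assume that (H) holds on all of $\mathcal H$. Fix $\varepsilon>0$ and put
$$
\theta=\varepsilon/4,\qquad\alpha=k^2/\theta.
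$$
We use two choices of a further parameter $\kappa$:

(a) $\kappa=0$, with no restriction on the values of $\Phi$.

(b) $\kappa=\theta/(28D^2)$, when the values are bounded, $D_{\Phi(x)}(\varepsilon)\le D$ for all $x$, and $D\ge\varepsilon/8$.

Let
$$
\Gamma=\overline{\operatorname{conv}}\,\big\{(p,\ b,\ \kappa\|b\|^2-\alpha\|p\|^2):p\in\mathcal H,\ b\in\Phi(p)\big\}\subseteq\mathcal H\times\mathcal H\times\mathbb R.
$$
For $\zeta=(m,y,\omega)\in\Gamma$, define the radius
$$
\rho_x(\zeta)=\tfrac52\theta+\omega-\kappa\|y\|^2-\alpha\|m\|^2+4\alpha\langle x,m\rangle-2\alpha\|x\|^2.
$$
The enlarged constraint set is the union of balls
$$
\Psi(x)=\{z:\ \|z-y\|\le\rho_x(\zeta)\text{ for some }\zeta=(m,y,\omega)\in\Gamma\}. \tag{5}
$$
We say that such a $\zeta$ *represents* $z$.

Suppose that $\zeta$ is a finite convex combination of generators of $\Gamma$, and write $\mathbb E$ for the corresponding average. Then $m=\mathbb Ep$, $y=\mathbb Eb$, and
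$$
\rho_x(\zeta)=\tfrac52\theta+\kappa\,\mathbb E\|b-y\|^2-\alpha\,\mathbb E\|p-x\|^2-\alpha\|m-x\|^2. \tag{6}
$$
The variance term rounds off flat faces, and the last two terms penalize the use of distant states.

**Proposition 3.** *In both cases, $\Psi(x)$ is closed and convex, and $\Phi(x)\subseteq\Psi(x)\subseteq\Phi(x)+\varepsilon\mathbb B$.*

*Let $\zeta$ represent $z\in\Psi(x)$, and let $u\in N_{\Psi(x)}(z)$ be a unit vector. Then $z=y+\rho_x(\zeta)u$, and $\zeta$ maximizes*
$$
Q_{x,u}(\zeta):=\langle u,y\rangle+\rho_x(\zeta)
$$
*over all of $\Gamma$. If $x',z',\zeta',u'$ are data of the same kind, then*
$$
\langle u-u',z-z'\rangle\ge2\kappa\|y-y'\|^2-2\alpha\|x-x'\|^2, \tag{7}
$$
$$
\langle u,z-z'\rangle\ge-5k\|x-x'\|-2\alpha\|x-x'\|^2. \tag{8}
$$

*Proof. Step 1: two estimates.* Let $u$ be any unit vector with $h:=h_{\Phi(x)}(u)<\infty$, and let $\zeta$ be as in (6). Define $\hat b$ and $t,\sigma\ge0$ by
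$$
\hat b=P_{\Phi(x)}(b),\qquad t=h-\langle u,\mathbb E\hat b\rangle,\qquad\theta\sigma^2=\alpha\,\mathbb E\|p-x\|^2.
$$
By (H), $\mathbb E\|b-\hat b\|^2\le\theta^2\sigma^2$. Hence $\langle u,y\rangle\le h-t+\theta\sigma$.

In case (b) we have $\kappa\le1/(7\theta)$, and Proposition 2 gives
$$
\begin{aligned}
\kappa\,\mathbb E\|b-y\|^2&\le\kappa\,\mathbb E\|b-s_{\Phi(x)}(u)\|^2\\
&\le2\kappa\theta^2\sigma^2+28\kappa D^2(1+t/\varepsilon)\le\tfrac27\theta\sigma^2+\theta+t.
\end{aligned}
$$
The resulting bound is trivial in case (a). For $0<\lambda\le1$ we obtain
$$
\langle u,y\rangle+\lambda\big(\rho_x(\zeta)-\tfrac52\theta+\alpha\|m-x\|^2\big)
\le h+\theta\big(\sigma+\lambda-\tfrac57\lambda\sigma^2\big)
\le h+\theta\Big(\lambda+\frac7{20\lambda}\Big).
$$
The choices $\lambda=1$ and $\lambda=1/2$ yield
$$
\langle u,y\rangle+\rho_x(\zeta)+\alpha\|m-x\|^2\le h+4\theta,\qquad
\langle u,y\rangle+\tfrac12\rho_x(\zeta)\le h+\tfrac{49}{20}\theta. \tag{9}
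$$
By continuity, (9) holds on all of $\Gamma$.

*Step 2: the sets.* The generators with $p=x$ show that $\Phi(x)+\frac52\theta\mathbb B\subseteq\Psi(x)$. The first estimate in (9) and separation give $\Psi(x)\subseteq\Phi(x)+\varepsilon\mathbb B$. The function $(z,\zeta)\mapsto\|z-y\|-\rho_x(\zeta)$ is convex and continuous, so $\Psi(x)$ is convex.

To prove closedness, let $\zeta_j$ represent $z_j$, with $z_j\to z$. In case (a), (6) gives $0\le\rho_x(\zeta_j)\le\frac52\theta-\alpha\|m_j-x\|^2$. This bounds the radii and the $m_j$, and hence the $y_j$. In case (b), boundedness of $\Psi(x)$ bounds the radii and the $y_j$, and (9) then bounds the $m_j$. In both cases the formula for $\rho_x$ bounds the $\omega_j$. By weak lower semicontinuity, any weak cluster point of $(\zeta_j)$ represents $z$.

*Step 3: points with a normal.* Let $z,\zeta,u$ be as in the statement. The ball with center $y$ and radius $\rho_x(\zeta)$ lies in $\Psi(x)$ and contains $z$. Thus $z$ maximizes $\langle u,\cdot\rangle$ on it, and $z=y+\rho_x(\zeta)u$. By Step 2,
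$$
Q_{x,u}(\zeta)=h_{\Psi(x)}(u)\ge h+\tfrac52\theta.
$$
In particular $h$ is finite, and (9) implies
$$
\rho_x(\zeta)>0,\qquad4\alpha\|m-x\|\le4\sqrt{3\alpha\theta/2}\le5k. \tag{10}
$$
By (5), $\zeta$ maximizes $Q_{x,u}$ on $\Gamma\cap\{\rho_x\ge0\}$. Since $\rho_x(\zeta)>0$, it is a local maximizer on $\Gamma$, and by concavity a global one.

*Step 4: comparison of two states.* The function $Q_{x,u}+\alpha\|m\|^2+\kappa\|y\|^2$ is affine. First-order optimality at $\zeta$ therefore gives
$$
Q_{x,u}(\zeta)-Q_{x,u}(\zeta')\ge\alpha\|m-m'\|^2+\kappa\|y-y'\|^2.
$$
Also $\langle u,z'\rangle\le Q_{x',u}(\zeta')$. Computing $\rho_x(\zeta')-\rho_{x'}(\zeta')$, we find
$$
\langle u,z-z'\rangle\ge\alpha\|m-m'\|^2+\kappa\|y-y'\|^2+4\alpha\langle x-x',m'-x'\rangle-2\alpha\|x-x'\|^2.
$$
Together with (10) for $\zeta'$, this proves (8). Adding the same inequality with the two sets of data exchanged gives
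$$
\langle u-u',z-z'\rangle\ge2\kappa\|y-y'\|^2+2\alpha\|m-m'\|^2-4\alpha\langle x-x',m-m'\rangle.
$$
Completing the square proves (7). $\square$

We can now answer the question of the Introduction.

**Theorem 1.** *Suppose that (H) holds, that the values of $\Phi$ are bounded, and that $D_{\Phi(x)}(\varepsilon)\le D$ for all $x\in C$. Then there is a constraint map $\Psi$ with*
$$
\Phi(x)\subseteq\Psi(x)\subseteq\Phi(x)+\varepsilon\mathbb B\qquad(x\in C)
$$
*that satisfies (2) with*
$$
l=k\Big(1+54\frac D\varepsilon\Big).
$$

*Proof.* First let $D\ge\varepsilon/8$, and use (5) in case (b). Let $z,z'$ be support points of $\Psi(x),\Psi(x')$ in the same direction $u$. By (7),
$$
\|y-y'\|\le\sqrt{\alpha/\kappa}\,\|x-x'\|\le\frac{22kD}{\varepsilon}\|x-x'\|.
$$
The vectors $z-z'$ and $y-y'$ have the same component orthogonal to $u$. The component of $z-z'$ along $u$ is bounded by (8), used in both orders. Proposition 1(ii) now gives, for all $w$,
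$$
\|P_{\Psi(x)}(w)-P_{\Psi(x')}(w)\|\le k\Big(5+22\frac D\varepsilon\Big)\|x-x'\|+2\alpha\|x-x'\|^2.
$$
Dividing $[x,x']$ into $N$ equal parts and letting $N\to\infty$ removes the quadratic term. Since $5\le1+32D/\varepsilon$, the claim follows.

Now let $D<\varepsilon/8$. A cap of depth $\varepsilon$ that is not the whole set has diameter at least $\varepsilon$. Hence $\operatorname{diam}\Phi(x)\le D$.

Take a maximal $\varepsilon/(8k)$-separated subset of $C$, and choose $f(p)\in\Phi(p)$ at each of its points. Then
$$
\|f(p)-f(p')\|\le k\|p-p'\|+D\le k(1+8D/\varepsilon)\|p-p'\|.
$$
Extend $f$ by Kirszbraun's theorem. For $b\in\Phi(x)$, comparison with a nearby point of the separated set gives $\|b-f(x)\|\le2(\varepsilon/8+D)\le\varepsilon/2$. By Proposition 1(ii), $\Psi(x)=f(x)+\frac\varepsilon2\mathbb B$ has the required properties. $\square$

**Remark 1.** One may always take $D=\sup_x\operatorname{diam}\Phi(x)$ when this is finite. Curvature improves the bound. If every value $K$ is strongly convex with radius $r$, meaning that $K\subseteq s_K(u)-ru+r\mathbb B$ for all unit $u$, then $D=\sqrt{8r\varepsilon}$ is admissible. In that case the bound on $l$ grows like $\varepsilon^{-1/2}$.

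**Corollary 1.** *Let $\Phi$ have values of uniformly bounded diameter, without assuming (H). Then $\Phi$ is a uniform Hausdorff limit of maps satisfying (2), each with some finite constant, if and only if $\Phi$ is uniformly continuous for $d_H$.*

*Proof.* Maps satisfying (2) are Lipschitz for $d_H$, which gives necessity.

Conversely, fix $\eta>0$. Uniform continuity and convexity of $C$ give $k>0$ with $d_H(\Phi(x),\Phi(x'))\le k\|x-x'\|+\eta$. Put $\delta=\eta/k$. Let $\Phi_1(x)$ be the closure of the set of finite averages $\mathbb Eb$ with $b\in\Phi(p)$ and $\mathbb E\|p-x\|\le\delta$. This set is convex, and $\Phi(x)\subseteq\Phi_1(x)\subseteq\Phi(x)+2\eta\mathbb B$.

For such an average and $t=\|x-x'\|$, we have $d(\mathbb Eb,\Phi(x'))\le2k(\delta+t)$. Mix in the pair $(x',P_{\Phi(x')}(\mathbb Eb))$ with weight $t/(\delta+t)$. The new average is admissible at $x'$ and differs from the old one by at most $2kt$. Thus $\Phi_1$ is Lipschitz. Apply Theorem 1 to it with $\varepsilon=\eta$. $\square$

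**Remark 2.** The bound on the diameters cannot be omitted. For $\tau\ge0$, let $\Phi(\tau,0)$ be the segment from $(0,\sin\tau)$ to $(\tau,0)$. This map satisfies (H) with $k=1$. Its cap of depth $1/4$ in the direction $(0,1)$ is the left quarter of the segment when $\sin\tau=1$, and the right quarter at $\tau+\pi$. By Proposition 1(i), a map within distance $1/8$ that satisfies (2) would need $\pi l\ge\tau/2-1/4$ for arbitrarily large $\tau$.

For arbitrary values, (2) can still be obtained for points $w$ at bounded distance from the sets.

**Theorem 2.** *Suppose that (H) holds. For every $\varepsilon>0$ there is a constraint map $\Psi$ that satisfies (H) with the same $k$, obeys $\Phi(x)\subseteq\Psi(x)\subseteq\Phi(x)+\varepsilon\mathbb B$, and has the following properties.*

*For all $n\in N_{\Psi(x)}(z)$ and $n'\in N_{\Psi(x')}(z')$,*
$$
\langle n-n',z-z'\rangle\ge-k\|n-n'\|\|x-x'\|-\frac{8k^2}{\varepsilon}\min\{\|n\|,\|n'\|\}\,\|x-x'\|^2. \tag{11}
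$$
*For all $w\in\mathcal H$,*
$$
\|P_{\Psi(x)}(w)-P_{\Psi(x')}(w)\|\le k\Big(1+\sqrt{8\,d(w,\Phi(x))/\varepsilon}\Big)\|x-x'\|. \tag{12}
$$

*Proof.* Use (5) in case (a). In a finite combination, replace each pair $(p,b)$ by $(\tilde p,P_{\Phi(\tilde p)}(b))$, where $\tilde p=p+x-x'$. By (6), the new radius at $x$ equals the old radius at $x'$. The center moves by at most $k\|x-x'\|$. Consequently
$$
\sup_\Gamma Q_{x',u}\le\sup_\Gamma Q_{x,u}+k\|x-x'\|.
$$
For a unit vector $u\in N_{\Psi(x)}(z)$ and any $z'\in\Psi(x')$, Proposition 3 then gives
$$
\langle u,z-z'\rangle\ge-k\|x-x'\|. \tag{13}
$$
Taking $z=P_{\Psi(x)}(z')$ proves (H) for $\Psi$.

For (11), assume by symmetry that $\|n\|\ge\|n'\|$. If $n'=0$, use (13). Otherwise let $u,u'$ be the normalized vectors and write
$$
n-n'=(\|n\|-\|n'\|)u+\|n'\|(u-u').
$$
Now (11) follows from (13) and (7).

Finally, take $z=P_{\Psi(x)}(w)$, $n=w-z$, and define $z',n'$ in the same way at $x'$. Then $n-n'=z'-z$ and $\|n\|\le d(w,\Phi(x))$. Solving the quadratic inequality (11) for $\|z-z'\|$ gives (12). $\square$

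### 3.2 Lower bounds

The order $kD/\varepsilon$ in Theorem 1 is attained near every set whose caps are wide compared with their depth.

**Theorem 3.** *Let $k,\varepsilon>0$, and let $K$ be bounded, closed and convex with $D_K(\varepsilon)\ge64\varepsilon$. There is a map $\Phi$ on a segment that satisfies (H) and*
$$
K\subseteq\Phi(x)\subseteq K+32\varepsilon\mathbb B,\qquad D_{\Phi(x)}(\varepsilon)\le34D_K(\varepsilon),
$$
*with the following property. If $\sup_xd_H(\Phi(x),\Psi(x))\le\varepsilon$ and $\Psi$ satisfies (2), then*
$$
l\ge\frac{kD_K(\varepsilon)}{100\,\varepsilon}.
$$

*Proof.* Put $t_0=16\varepsilon$ and $\Delta=D_K(t_0)\ge D_K(\varepsilon)$. Choose a cap of depth $t_0$, in some direction $u$, containing points $a_0,a_1$ with $\|a_0-a_1\|\ge3\Delta/4$. Set
$$
c_i=a_i+2t_0u,\qquad A_i=\operatorname{conv}(K\cup\{c_i\}).
$$
Parametrize a segment of length $32\varepsilon/k$ affinely by $x_\tau$, $0\le\tau\le1$, and let $\Phi(x_\tau)=(1-\tau)A_0+\tau A_1$. The inclusions and (H) follow from $K\subseteq A_i\subseteq K+32\varepsilon\mathbb B$.

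A cap of $\Phi(x)$ of depth $\varepsilon$ lies within $32\varepsilon$ of a cap of $K$ of depth $33\varepsilon$. By (3), its diameter is at most $33D_K(\varepsilon)+64\varepsilon\le34D_K(\varepsilon)$.

For $i=0,1$, the point $s_{\Psi(x_i)}(u)$ is within $\varepsilon$ of some $z\in A_i$ with $\langle u,c_i-z\rangle\le2\varepsilon$. Write $z=c_i+\lambda(y-c_i)$ with $y\in K$ and $0\le\lambda\le1$, and put $t=h_K(u)-\langle u,y\rangle$. Since $\langle u,c_i-y\rangle\ge t_0+t$, we have $\lambda(t_0+t)\le2\varepsilon$. By (3),
$$
\|y-c_i\|\le D_K(t_0+t)+2t_0\le(\Delta/t_0+2)(t_0+t).
$$
Hence $\|s_{\Psi(x_i)}(u)-c_i\|\le\Delta/8+5\varepsilon$. Proposition 1(i) gives
$$
\frac{32\varepsilon}{k}\,l\ge\frac\Delta2-10\varepsilon\ge\frac{11}{32}\Delta,
$$
which proves the claim. $\square$

The set $\Psi(x)$ in (5) depends on the values of $\Phi$ at other states. This dependence is unavoidable. Call $F$ a *setwise regularization with constants $(\varepsilon,l)$* if it assigns a closed convex set $F(K)$ to each nonempty closed convex $K\subseteq\mathbb B$, in such a way that
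$$
d_H(F(K),K)\le\varepsilon,\qquad\sup_w\|P_{F(K)}(w)-P_{F(K')}(w)\|\le l\,d_H(K,K').
$$

**Theorem 4.** *Let $0<\varepsilon\le1/16$ and $n\ge2$. In $\mathbb R^n$ there is a setwise regularization with $l=2\sqrt n/\varepsilon$, and every setwise regularization has $l\ge\sqrt{n-1}/(32\varepsilon)$. In infinite dimensions none exists.*

*Proof.* For the lower bound we average over a cube, as in Enflo's argument [7]. Put $N=n-1$. For $\sigma\in\{-1,1\}^N$, consider the tilted cube
$$
K_\sigma=\Big\{\Big(\frac a{2\sqrt N},\ \frac{8\varepsilon}N\langle\sigma,a\rangle\Big):a\in[-1,1]^N\Big\}\subseteq\mathbb B.
$$
Let $\sigma^i$ be $\sigma$ with its $i$-th sign changed. Then $d_H(K_\sigma,K_{\sigma^i})\le16\varepsilon/N$. By Proposition 1(i), the points $f(\sigma)=s_{F(K_\sigma)}(e_n)$ satisfy
$$
\|f(\sigma)-f(\sigma^i)\|\le16\varepsilon l/N.
$$
Each $f(\sigma)$ is within $\varepsilon$ of a point of $K_\sigma$ whose last coordinate is at least $6\varepsilon$. For that point, $\langle\sigma,a\rangle\ge3N/4$. Therefore
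$$
\sum_{i=1}^N\sigma_if_i(\sigma)\ge\sqrt N\,(3/8-\varepsilon)\ge\sqrt N/4.
$$
Averaging over $\sigma$ gives
$$
\frac{\sqrt N}4\le\frac12\sum_{i=1}^N\mathbb E\,\sigma_i\big(f_i(\sigma)-f_i(\sigma^i)\big)\le8\varepsilon l.
$$
This argument works in any Hilbert space containing $\mathbb R^n$, so it also proves the last assertion.

For the upper bound we use Schneider's regularization with a Gaussian kernel. Let $g$ be a standard Gaussian vector, put $\xi=\varepsilon g/\sqrt n$, and define
$$
h_{F(K)}(v)=\mathbb E\,h_K(v+\|v\|\xi).
$$
The function $(v,r)\mapsto\mathbb Eh_K(v+r\xi)$ is convex and even in $r$, hence nondecreasing in $r\ge0$. So the formula defines a support function, which is smooth away from $0$. Since $h_K$ is $1$-Lipschitz, $d_H(F(K),K)\le\mathbb E\|\xi\|\le\varepsilon$.

Put $\delta=d_H(K,K')$, $\psi=h_K-h_{K'}$ and $G(v)=\mathbb E\psi(v+\xi)$. For unit $u$ we have
$$
\mathbb E\,\psi(u+\xi)^2\le\delta^2(1+\varepsilon^2),\qquad\nabla G(u)=\frac{\sqrt n}\varepsilon\,\mathbb E\big[g\,\psi(u+\xi)\big].
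$$
The support points of $F(K)$ and $F(K')$ are the gradients of their support functions. The difference of these functions is positively homogeneous and equals $G$ on the unit sphere. Applying Cauchy–Schwarz to each directional derivative of $G$, we see that the support points differ by at most
$$
|G(u)|+\|\nabla G(u)\|\le\big(1+\sqrt n/\varepsilon\big)\sqrt{1+\varepsilon^2}\,\delta\le2\sqrt n\,\delta/\varepsilon.
$$
Proposition 1(ii) completes the proof. $\square$

### 3.3 Projected solutions

Suppose that the values of $\Phi$ have diameter at most $D>0$. For any $l>k$, Theorem 1 gives (2) after an enlargement by at most $54kD/(l-k)$. Results that require (2) with that constant, such as those of [10, 12], then apply to the enlarged problem.

For existence and uniqueness, Theorem 2 permits an enlargement of order $k^2$ and allows unbounded values. Put
$$
M=\sup_{x\in C}\ \inf_{b\in\Phi(x)}\|T(b)\|.
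$$
Under (H) and (A3), this is finite if $C$ is bounded or if all values meet a fixed bounded set. The hypothesis $k<\mu/L$ below is the condition of [10], with the Hausdorff constant in place of $l$.

**Theorem 5.** *Suppose that (H) and (A3) hold, $k<\mu/L$, $M<\infty$, and*
$$
\varepsilon>\frac{8(1+\gamma)k^2M}{\mu-kL}.
$$
*Let $\Psi$ be given by Theorem 2, and let $S(x)$ solve the variational inequality for $T$ on $\Psi(x)$. Then (1) with $\Psi$ in place of $\Phi$ has a unique projected solution $x_\varepsilon$. The iteration $x_{j+1}=P_C(S(x_j))$ converges to it from every point of $C$, with contraction factor*
$$
q=\Big(k\gamma+\frac{8(1+\gamma)k^2M}{\mu\varepsilon}\Big)^{1/2}<1.
$$
*Every projected solution $\bar x$ of the original problem satisfies*
$$
\|\bar x-x_\varepsilon\|\le\frac1{1-q}\sqrt{(1+\gamma)M\varepsilon/\mu}.
$$

*Proof.* By (A3), the variational inequality for $T$ has a unique solution $z$ on any closed convex set containing $\Phi(x)$. For $b\in\Phi(x)$ we have $\mu\|b-z\|^2\le\langle T(b),b-z\rangle$. Hence $\|T(z)\|\le(1+\gamma)\|T(b)\|$, and so $\|T(z)\|\le(1+\gamma)M$.

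Apply (11) with $z=S(x)$, $n=-T(z)$, and the corresponding data at $x'\ne x$. The ratio $r=\|S(x)-S(x')\|/\|x-x'\|$ satisfies
$$
r^2\le k\gamma r+(q^2-k\gamma).
$$
This forces $r<1$, and then $r\le q$. Banach's theorem applied to $P_C\circ S$ proves the first two claims.

Let $\bar x=P_C(\bar z)$ solve (1), and put $z=S(\bar x)$. Since $\bar z\in\Psi(\bar x)$ and $d(z,\Phi(\bar x))\le\varepsilon$,
$$
\mu\|\bar z-z\|^2\le\langle T(\bar z),\bar z-z\rangle\le(1+\gamma)M\varepsilon.
$$
The last claim follows from $\|\bar x-x_\varepsilon\|\le\|\bar z-z\|+q\|\bar x-x_\varepsilon\|$. $\square$

The next example shows that the order $k^2$ in Theorem 5 and the square root in (12) are both optimal.

**Example 2.** Let $0<k<1$ and put
$$
R=k/2,\qquad\varepsilon=k^2/64,\qquad C=[-R,R]\times\{0\},\qquad w=(0,-1),\qquad T(z)=z-w.
$$
Let $A_\pm$ be the segment from $(\pm R,0)$ to $(\mp R,2R^2)$. Set $\Phi(\tau,0)=A_\pm$ when $\pm\tau\ge R/2$. For the remaining $\tau$, interpolate linearly the heights of the endpoints above $-R$ and $R$. Then (H) holds with constant $k$, $\mu=L=1$, and $1\le M\le5/4$. Moreover, $P_{A_\pm}(w)=(\pm R,0)$.

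Let $\Psi$ be any constraint map within distance $\varepsilon$ of $\Phi$. By (4),
$$
\|P_{\Psi(\tau,0)}(w)-(\pm R,0)\|\le2\sqrt\varepsilon=R/2\qquad\text{when }\pm\tau\ge R/2. \tag{14}
$$
If $\Psi$ is Hausdorff continuous, the continuous map $x\mapsto P_C(P_{\Psi(x)}(w))$ sends each of the two outer quarters of $C$ into itself. The perturbed problem therefore has at least two projected solutions. Thus no continuous perturbation of size $k^2/64$ gives uniqueness, while Theorem 5 gives it at every size greater than $20k^2/(1-k)$.

At $x,x'=(\pm R/2,0)$, estimate (14) also yields
$$
\|P_{\Psi(x)}(w)-P_{\Psi(x')}(w)\|\ge R=\frac k{8\sqrt\varepsilon}\|x-x'\|,
$$
while $1\le d(w,\Phi(x))\le2$. Dilating the states and the values separately shows that (12) has the optimal order for every $k$ and every large ratio $d(w,\Phi(x))/\varepsilon$.

## 4 Conclusions

Among constraint maps with values of uniformly bounded diameter, the uniform closure of those satisfying (2) consists exactly of the uniformly continuous maps. For Lipschitz maps, accuracy $\varepsilon$ costs a projection constant of order $k(1+D/\varepsilon)$ in the worst case, independently of the dimension. This independence requires using the values of the map at several states together.

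We have not determined the best numerical constants. The definition of $\Psi$ involves a convex hull of the whole lifted graph of $\Phi$, and we make no claim that its projections are cheap to compute. Finding classes of maps for which they are would make the construction usable within splitting algorithms.

## 5 Appendix

*Proof of Proposition 2.* Write $s=s_K$. Let $v,v'$ be unit vectors with $\|v-v'\|<\varepsilon/D$, and put $a=s(v')-s(v)$. Since $\langle v',a\rangle\ge0$,
$$
-\langle v,a\rangle\le\|v-v'\|\,\|a\|.
$$
If $\|a\|>D$, choose $D'\in(D,\|a\|]$ with $D'\|v-v'\|\le\varepsilon$. Then $s(v)$ and $s(v)+D'a/\|a\|$ lie in one cap of depth $\varepsilon$, which is a contradiction. Hence $\|a\|\le D$.

For arbitrary unit vectors at angle $\varphi$, divide a great circle arc of length $\varphi$ between them into $\lfloor\varphi D/\varepsilon\rfloor+1$ equal parts. This gives
$$
\|s(v)-s(v')\|\le D+\varphi D^2/\varepsilon. \tag{15}
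$$

Now let $y\in K$, put $t=h_K(u)-\langle u,y\rangle$, and write $y-s(u)=re$ with $r\ge0$ and $\|e\|=1$. Take $\tau>0$ with $u+\tau e\ne0$, and let $v$ be the normalization of $u+\tau e$. The angle between $u$ and $v$ is at most $\arcsin\tau$ if $\tau<1$, and so is at most $\pi\tau$ in every case. Since $\langle u,s(v)-s(u)\rangle\le0$,
$$
\tau r-t=\langle u+\tau e,y-s(u)\rangle\le\langle u+\tau e,s(v)-s(u)\rangle\le\tau\|s(v)-s(u)\|.
$$
By (15), $r\le D+t/\tau+\pi\tau D^2/\varepsilon$. Taking the infimum over $\tau$ gives $r\le D(1+2\sqrt{\pi t/\varepsilon})$. By Cauchy–Schwarz,
$$
r^2\le(1+4\pi)D^2(1+t/\varepsilon)\le14D^2(1+t/\varepsilon).\qquad\square
$$
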